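# Inner Consistency Makes Ratio Cut Hard to Approximate

Claude

*Autonomous unpublished manuscript*

In the taxonomy of Ackerman, Ben-David and Loker [2], inner consistency tells ratio cut apart from normalized cut (Theorems 6 and 7 of their supplementary material). The same paper shows that common heuristics for $k$-means lose properties that the $k$-means objective has. Ratio cut, too, is only optimized approximately in practice. So we ask: *can an efficient algorithm approximate ratio cut and keep its inner consistency?*

We show that, unless P = NP, it can do so only very poorly. Consider two clusters on a domain $X$. The exact optimum is inner consistent, and an $O(\sqrt{\log |X|})$-approximation can be found in polynomial time [4]. Yet for every $\delta>0$, *every* isomorphism invariant, inner consistent function that approximates ratio cut within $|X|^{1/2-\delta}$ is NP-hard to compute. The bound rises to $|X|^{1-\delta}$ if the function always does about as well as cutting off a single point. That exponent is optimal, since minimum cut, which ignores cluster sizes, attains $|X|$. A polynomial lower bound holds for every fixed number of clusters.

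Section 1 defines the properties. Section 2 defines the clustering functions and recalls what is known about their complexity. Section 3 states and proves the results.

## 1 Definitions of properties

A *data set* $(X,s)$ is a finite set with a non-negative rational similarity $s(x,y)$ for each unordered pair of distinct points. We view the pairs of positive similarity as the edges of a graph. A *$k$-clustering* is a partition of $X$ into $k$ non-empty clusters. A *clustering function* $F$ assigns a $k$-clustering $F(X,s,k)$ to each data set with at least $k$ points. Throughout, $k\geqslant 2$ is fixed.

### 1.1 Isomorphism invariance

Isomorphism invariance [1, 2] says that the names of the points should not matter. We need only a weak form, which lets a function use names when the data contain ties. Call a data set *tie-free* if its graph is connected and its positive similarities are pairwise distinct.

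**Definition 1** (Isomorphism invariance). *A clustering function $F$ is* isomorphism invariant *if every similarity-preserving bijection between tie-free data sets $(X,s)$ and $(X',s')$ maps $F(X,s,k)$ to $F(X',s',k)$.*

### 1.2 Inner consistency

Inner consistency was introduced in [1] as one half of Kleinberg's consistency axiom [8]. It says that making the returned clusters more cohesive does not change the answer.

**Definition 2** (Inner consistency). *Given a clustering $C$ of $(X,s)$, we call $s'$ a* $C$-inner change *of $s$ if $s'\geqslant s$ on pairs within a cluster and $s'=s$ on all other pairs. A function $F$ is* inner consistent *if $F(X,s',k)=F(X,s,k)$ for every $F(X,s,k)$-inner change $s'$ of $s$.*

If each pair is regarded as an agent, this is a form of non-bossiness [12], a notion from mechanism design; see [10] for recent characterizations. Our broad plan also comes from that field. Papadimitriou, Schapira and Singer [11] proved hardness for truthful mechanisms by showing that they must solve some problem exactly. Their argument uses a characterization of truthful mechanisms as optimizers. An inner consistent function is not assumed to optimize anything, so we extract the exact problem directly.

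## 2 Clustering functions

### 2.1 Ratio cut and minimum cut

For $S\subseteq X$, let $cut(S)$ be the total similarity between $S$ and $X\setminus S$. For $C=\{C_1,\dots,C_k\}$, let

$$Cut(C)=\frac12\sum_{i} cut(C_i),\qquad RatioCut(C)=\sum_i \frac{cut(C_i)}{|C_i|}.$$

For fixed $k$, a $k$-clustering that minimizes $Cut$ can be found in polynomial time [7]. For $k=2$, minimizing $RatioCut$ is the uniform sparsest cut problem. It has no polynomial-time approximation scheme unless NP has randomized subexponential algorithms [3], and a recent preprint [9] claims NP-hardness for every constant factor. We use neither result. By [4], hardness of this unrestricted kind cannot exceed $O(\sqrt{\log|X|})$.

### 2.2 Approximations

Call a $k$-clustering *trivial* if $k-1$ of its clusters are single points. It is useful to measure a function against these separately.

**Definition 3** (Approximation). *A function $F$ is an* $(\alpha,\beta)$-approximation *if, on every data set, the ratio cut of its output is at most $\alpha$ times that of every trivial $k$-clustering, and at most $\beta$ times that of every $k$-clustering.*

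Here $\alpha$ and $\beta$ may depend on $|X|$. A $\beta$-approximation in the usual sense is a $(\beta,\beta)$-approximation.

### 2.3 Cut objectives

Ratio cut is inner consistent because it is a monotone function of the between-cluster similarities. One might hope to replace it by a tractable objective of the same kind.

**Definition 4** (Cut objective). *A* cut objective *is a rational-valued, polynomial-time computable function $\mathcal O(X,s,C)$ that is unchanged by renaming points and satisfies $\mathcal O(X,s,C)\leqslant \mathcal O(X,s',C)$ whenever $s\leqslant s'$ on all pairs separated by $C$.*

Examples are $Cut$, $RatioCut$, and the largest between-cluster similarity.

## 3 Proofs

### 3.1 What inner consistent functions can achieve

**Theorem 1.** *With suitable tie-breaking, ratio cut and minimum cut are both isomorphism invariant and inner consistent. Minimum cut with this tie-breaking is a polynomial-time $(2,|X|)$-approximation.*

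*Proof.* Let $L(C)$ list the similarities of the pairs separated by $C$ in decreasing order, padded with zeros to a common length. Give each clustering a key consisting of its objective value, then $L(C)$, and last the 0/1 vector of the pairs it separates. For ratio cut, insert before the last entry the lists $L(\{C_i,X\setminus C_i\})$, in sorted order. Return the clustering with the lexicographically least key.

A $C$-inner change preserves the key of $C$ and lowers no other key. This gives inner consistency.

On tie-free data, $L(C)$ determines which edges are cut. Since the graph is connected, these edges determine a 2-clustering, so the inserted lists determine $C$. The cut edges also determine a minimizer of $Cut$, because its clusters are connected. (Otherwise we could split a cluster at no cost and merge two adjacent parts.) So the last entry of the key is never consulted, which gives isomorphism invariance.

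To compute the minimum cut with least key, add $\eta|X|^{2r}$ to each similarity that equals the $r$th smallest positive value, and add $\eta'2^{-i}$ to the $i$th pair. For small enough $\eta'\ll\eta$, of polynomial bit length, the new cut values are ordered as the keys are, and [7] applies.

Finally, $2\,Cut(C)/|X|\leqslant RatioCut(C)\leqslant 2\,Cut(C)$ for all $C$, and $Cut(C)\leqslant RatioCut(C)$ for trivial $C$. These inequalities give the two factors. □

### 3.2 A family of hard cut problems

We will see that an inner consistent function decides, exactly, whether a graph has a set $T$ with at most $f(|T|)$ outgoing edges. We have little control over the function $f$. So we first show that this problem is hard for every $f$ within wide bounds. The closest earlier result that we know is that of Wagner and Wagner [13], who proved that minimum cut becomes NP-hard when both sides must contain at least $|X|^{\delta}$ points.

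Let $W=\{1,\dots,n\}$, and call the point $1$ the *root*. A *block graph* is a partition of $W$ into at least two *blocks*, together with a matching whose edges join different blocks and miss the root. For a union of blocks $T$, let $e(T)$ be the number of edges leaving $T$. We require $e(T)\geqslant 1$ unless $T$ is $\emptyset$ or $W$.

A *budget* is a function $f:\{1,\dots,n-1\}\to\{0,1,2,\dots\}$. A non-empty union of blocks $T$ is *cheap* if it avoids the root and $e(T)\leqslant f(|T|)$.

We reduce from Minimum Bisection, which is NP-complete [6]. Its input is a simple graph $G$ on an even number $N\geqslant2$ of vertices and an integer $0\leqslant K\leqslant N^2$. It asks whether some set of $N/2$ vertices has at most $K$ outgoing edges. Given a constant $0<\varepsilon<1$, we set

$$q=\lceil 4/\varepsilon\rceil,\qquad \gamma=(16N)^{-q-1},\qquad n=N^c, \tag{1}$$

where $c$ is a sufficiently large integer constant. In particular, $4$ divides $n$ and $\gamma n^\varepsilon\geqslant1$.

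**Lemma 1.** *Suppose that we are given $G$, $K$, and a budget $f$ satisfying*

$$f(t)\leqslant\gamma\min(t,n-t)\ \text{ for all } t,\qquad \max_t f(t)\geqslant\gamma n^{\varepsilon}. \tag{2}$$

*In polynomial time we can build a block graph that has a cheap set if and only if $(G,K)$ is a yes-instance. If $\varepsilon>2/3$, then in addition every partition of $W$ into three or more unions of blocks has a part $T$ with $e(T)>\gamma|T|$.*

*Proof.* We find a point where a strictly concave curve touches $f$ from above. Near that point, the budget will enforce the balance constraint of Minimum Bisection.

*The touching point.* Let $p=1/q$ and $h(t)=(t(n-t))^p$. Choose $t_0$ to maximize $f(t)/h(t)$; this can be done exactly by comparing $q$th powers. Put $M=f(t_0)$ and $\tau=\min(t_0,n-t_0)$. Then

$$f(t)\leqslant M\,h(t)/h(t_0)\quad\text{for all } t. \tag{3}$$

Since $t_0(n-t_0)\geqslant\tau n/2$ and $t(n-t)\leqslant n^2/4$, conditions (2) and (3) give

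$$\gamma\tau\ \geqslant\ M\ \geqslant\ \gamma n^{\varepsilon}(\tau/n)^p\ \geqslant\ \gamma n^{\varepsilon/2}.$$

So $M\geqslant16N^2$ for large $c$.

Let $u=\lfloor\gamma\tau\rfloor$ if $\varepsilon\leqslant2/3$, and let $u=M$ if $\varepsilon>2/3$. In both cases $M\leqslant u\leqslant\gamma\tau$. Put $\Lambda=pMu^2/(9\tau^2)$. In the first case $u\geqslant\gamma\tau/2$, so $\Lambda\geqslant p\gamma^3n^{\varepsilon/2}/36$. In the second case, since $3p\leqslant2$,

$$\Lambda\ \geqslant\ \frac{p\gamma^3n^{3\varepsilon}(\tau/n)^{3p}}{9\tau^2}\ \geqslant\ \frac{p\gamma^3n^{3\varepsilon-2}}{9}.$$

Either way, $\Lambda\geqslant N+1$ for large $c$.

*The budget near $t_0$.* By Taylor's theorem, $(1+y)^r\leqslant1+ry-ry^2/9$ for $0<r\leqslant1/2$ and $|y|\leqslant1/2$. Using the inequality of arithmetic and geometric means and then taking $r=2p$, we get for $|x|\leqslant\tau/2$

$$\begin{aligned}\frac{h(t_0+x)}{h(t_0)}&\leqslant\frac12\Big(1+\frac{x}{t_0}\Big)^{2p}+\frac12\Big(1-\frac{x}{n-t_0}\Big)^{2p}\\&\leqslant1+px\Big(\frac1{t_0}-\frac1{n-t_0}\Big)-\frac{px^2}{9\tau^2}.\end{aligned}$$

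Let $\ell$ be $pMu\big(\frac1{t_0}-\frac1{n-t_0}\big)$ rounded toward zero, so that $|\ell|\leqslant\gamma M$. For every integer $j$ with $|j|\leqslant N/2$ we have $|ju|\leqslant\tau/2$. Hence (3) gives

$$f(t_0+ju)\ \leqslant\ M+\ell j+|j|-\Lambda j^2\ \leqslant\ M+\ell j-N|j|. \tag{4}$$

*The budget for small sets.* Let $g=\lceil M/(8N)\rceil$. For $t\leqslant Nu$, inequality (3) gives

$$f(t)\ \leqslant\ M(2t/\tau)^p\ \leqslant\ M(2N\gamma)^p\ \leqslant\ M/(16N)\ <\ g. \tag{5}$$

*The construction.* Take a block $V_v$ of size $u$ for each vertex $v$ of $G$, a block $A$ of size $t_0-Nu/2$, and a block $B$ of size $n-t_0-Nu/2$ that contains the root. Add

- one edge between $V_v$ and $V_w$ for each edge $vw$ of $G$;
- $g+\max(\ell,0)$ edges between each $V_v$ and $B$;
- $g+\max(-\ell,0)$ edges between each $V_v$ and $A$;
- $M-K-Ng-N|\ell|/2$ edges between $A$ and $B$.

The last number is positive, because $K\leqslant M/16$, $Ng\leqslant M/4$ and $N|\ell|\leqslant M/16$. Each $V_v$ meets at most $N+2g+|\ell|\leqslant M\leqslant u$ edges. Each of $A$ and $B$ has at least $\tau/2$ points and meets at most $2M<\tau/2$ edges. So the edges can be chosen to form a matching that misses the root. Since $g\geqslant1$, this is a block graph.

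*Correctness.* For a set $U$ of vertices of $G$, let $V_U=\bigcup_{v\in U}V_v$, and let $e_G(U)$ count the edges of $G$ leaving $U$. A union of blocks that avoids the root has the form $V_U$ or $A\cup V_U$. By (5), no set $V_U$ is cheap. If $|U|=N/2+j$, then

$$|A\cup V_U|=t_0+ju,\qquad e(A\cup V_U)=M-K+\ell j+e_G(U).$$

In a yes-instance, some $U$ has $j=0$ and $e_G(U)\leqslant K$, and then $A\cup V_U$ is cheap. In a no-instance, every $U$ has $e_G(U)>K-N|j|$, since moving one vertex changes $e_G$ by less than $N$. By (4), no set is cheap.

Finally, let $\varepsilon>2/3$. Among three or more parts, some part $T$ contains neither $A$ nor $B$. Then $e(T)\geqslant g>\gamma NM=\gamma Nu\geqslant\gamma|T|$. □

### 3.3 Hardness of inner consistent approximation

We now prove the main result. NP-hardness is meant under polynomial-time Turing reductions.

**Theorem 2.** *Let $a,b\geqslant0$, with $a+b<1$ if $k=2$ and $a+b<1/3$ if $k\geqslant3$. Every isomorphism invariant, inner consistent $(O(|X|^a),O(|X|^b))$-approximation is NP-hard to compute.*

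*Proof.* Let $F$ be such a function, and write $F(s)$ for $F(X,s,k)$. After enlarging $a$ and $b$ slightly, we may assume that they are rational and that the guarantee holds with $\alpha=\lceil n^a\rceil$ and $\beta=\lceil n^b\rceil$ on domains of $n+k-1$ points, for all large $n$. Choose $0<\varepsilon<1-a-b$, with $\varepsilon>2/3$ if $k\geqslant3$. Given $(G,K)$, define $\gamma$ and $n$ by (1), with $c$ so large that $n>k$ and

$$40k\alpha\beta<n^{1-\varepsilon}. \tag{6}$$

*Step 1: a default clustering.* Let $X=W\cup\{z_1,\dots,z_{k-1}\}$ and $\lambda=\gamma/(2k\alpha)$. For a block graph $H$ and a rational $\theta\in[1,2]$, define $s_{H,\theta}$ as follows.

- Two points in the same block have similarity $2n\theta$.
- The ends of a matching edge have similarity $\theta$.
- The root has similarity $\lambda$ to $z_1$, and $i\lambda/(k^2n)$ to $z_i$ for $2\leqslant i<k$.
- All other similarities are $0$.

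The positive similarities of the points $z_i$ are distinct and less than $1$. Those with $i\geqslant2$ sum to at most $\lambda/n$. So the trivial clustering $D=\{W,\{z_1\},\dots,\{z_{k-1}\}\}$ has ratio cut between $\lambda$ and $2\lambda$. Note that $D$ is the only $k$-clustering that does not split $W$.

The output $F(s_{H,\theta})$ therefore has ratio cut at most $2\alpha\lambda=\gamma/k$. It splits no block, since that would cost at least $2n/|X|\geqslant1$. A cluster that meets $W$ in a non-empty set $T$ has at most $k|T|$ points, and so contributes at least $e(T)/(k|T|)$ to the ratio cut. Hence

$$e(T)\leqslant\gamma|T|\quad\text{for each part } T \text{ into which } F(s_{H,\theta}) \text{ divides } W. \tag{7}$$

*Step 2: graphs with two blocks.* A graph with two blocks has *type* $(t,m)$ if it has $m$ edges and the block avoiding the root has $t$ points. The possible types are the pairs with $1\leqslant m\leqslant\min(t,n-t-1)$.

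We claim the following. If $H$ and $H'$ have types $(t,m)$ and $(t,m')$ with $m\leqslant m'$, and if $\theta<\theta'$, then

$$F(s_{H,\theta})=D\quad\Longrightarrow\quad F(s_{H',\theta'})=D. \tag{8}$$

To see this, multiply each positive similarity of $s_{H,\theta}$ inside $W$ by its own rational factor between $1$ and $\theta'/\theta$, so that they become distinct. This is a $D$-inner change, so the output is still $D$. The data set is now tie-free.

Next, apply a permutation of $W$ that fixes the root, maps the blocks of $H$ to those of $H'$, and maps the edges of $H$ to edges of $H'$. Such a permutation exists because both edge sets are matchings that miss the root. By isomorphism invariance, the output remains $D$. Finally, $s_{H',\theta'}$ is a $D$-inner change of the permuted data set. This proves (8).

*Step 3: reading off a budget.* Fix one graph $H_{t,m}$ of each type. For $0\leqslant i\leqslant2n^2$, let $\theta_i=1+i/(2n^2)$, and let $S_i$ be the set of types with $F(s_{H_{t,m},\theta_i})=D$. We compute all these sets with $O(n^4)$ calls to $F$.

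By (8), $S_0\subseteq S_1\subseteq\cdots$. There are fewer than $n^2$ types, so $S_{i-1}=S_{i+1}$ for some $i$. Call this set $S$, and fix $\theta=\theta_i$.

Let $H$ be any graph of type $(t,m)$. If $(t,m)\in S_{i-1}$, then $F(s_{H,\theta})=D$ by (8). If $F(s_{H,\theta})=D$, then $(t,m)\in S_{i+1}$, again by (8). So the output is $D$ exactly when $(t,m)\in S$. Applying (8) from $\theta_{i-1}$ to $\theta_{i+1}$ also shows that $S$ is closed under increasing $m$.

Let $f(t)$ be the largest $m$ for which $(t,m)$ is a type outside $S$, or $0$ if there is none. Then for every $H$ of type $(t,m)$,

$$F(s_{H,\theta})\neq D\iff m\leqslant f(t). \tag{9}$$

*Step 4: the budget satisfies (2).* On a graph with two blocks, an output other than $D$ separates the blocks. Applying (7) to both gives $f(t)\leqslant\gamma\min(t,n-t)$.

For the lower bound, take a graph of type $(n/2,m)$ with $m=\lceil\gamma n^\varepsilon\rceil\leqslant2\gamma n^\varepsilon$. Consider the clustering that separates the blocks, puts $z_1$ with the root, and leaves the other points $z_i$ as singletons. Its ratio cut is at most $4\theta m/n+2\lambda/n\leqslant10m/n$. By (6), the output has ratio cut at most

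$$10\beta m/n\ \leqslant\ 20\beta\gamma n^{\varepsilon-1}\ <\ \lambda.$$

So the output is not $D$, and $f(n/2)\geqslant\gamma n^\varepsilon$.

*Step 5: one more call decides Minimum Bisection.* Let $H$ be the block graph that Lemma 1 builds from $G$, $K$ and $f$. We show that $F(s_{H,\theta})\neq D$ if and only if $H$ has a cheap set.

For a non-empty union of blocks $T$ that avoids the root, let $H_T$ be the graph with blocks $T$ and $W\setminus T$ whose edges are the edges of $H$ leaving $T$. Its type is $(|T|,e(T))$. Passing from $s_{H,\theta}$ to $s_{H_T,\theta}$ only raises similarities inside $T$ and inside $W\setminus T$.

Suppose that $F(s_{H,\theta})=D$. For every such $T$, this passage is a $D$-inner change, so $F(s_{H_T,\theta})=D$. By (9), $T$ is not cheap.

Suppose instead that $F(s_{H,\theta})=C\neq D$. Then $C$ divides $W$ into at least two unions of blocks. There are exactly two: this is clear for $k=2$, and for $k\geqslant3$ it follows from (7) and the last assertion of Lemma 1. Let $T$ be the part that avoids the root. The passage to $s_{H_T,\theta}$ is now a $C$-inner change, so $F(s_{H_T,\theta})=C\neq D$. By (9), $T$ is cheap.

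All data sets used have size polynomial in $N$, and their similarities have $O(\log N)$ bits. So polynomially many calls to $F$ decide Minimum Bisection. □

**Corollary 1.** *Assume $\mathrm P\neq\mathrm{NP}$ and let $\delta>0$. Let $F$ be isomorphism invariant, inner consistent, and computable in polynomial time.*

1. *$F$ does not approximate ratio cut within $|X|^{1/2-\delta}$ for $k=2$, nor within $|X|^{1/6-\delta}$ for any fixed $k\geqslant3$.*
2. *If $k=2$ and $F$ is always within a factor $|X|^{o(1)}$ of the best trivial clustering, then $F$ does not approximate ratio cut within $|X|^{1-\delta}$.*

*Proof.* We may assume $\delta<1/6$. Apply Theorem 2 with $a=b$ for the first part, and with $a=\delta/2$ and $b=1-\delta$ for the second. □

By Theorem 1, the condition $a+b<1$ cannot be relaxed to $a+b\leqslant1$. The threshold can also be put in terms of balance. For $k=2$, minimum cut returns a clustering whose ratio cut is at most $2\,cut(S)$ for every $S$ with $1\leqslant|S|\leqslant|X|/2$. Improving this guarantee to $O(cut(S)/|S|^{\delta})$, for any $0<\delta\leqslant1$, gives an $(O(1),O(|X|^{1-\delta}))$-approximation. So even a slight polynomial preference for balanced clusters makes an isomorphism invariant, inner consistent function NP-hard.

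### 3.4 Hardness for cut objectives

For cut objectives we obtain the optimal exponent without comparing to trivial clusterings, and however ties are broken.

**Theorem 3.** *Let $k=2$ and $b<1$. Let $\mathcal O$ be a cut objective all of whose minimizers approximate ratio cut within $|X|^b$. Then finding a minimizer of $\mathcal O$ is NP-hard.*

*Proof.* Choose $0<\varepsilon<1-b$, use the parameters (1), and let $X=W$. Represent a block graph by similarity $3n^2$ within blocks, $1$ on matching edges, and $0$ elsewhere. A 2-clustering that splits no block has ratio cut at most $2$, and one that splits a block has ratio cut at least $3n$. So no minimizer splits a block.

For a union of blocks $T$ that avoids the root, the value of $\mathcal O$ on $\{T,W\setminus T\}$ depends only on the type $(t,m)=(|T|,e(T))$. Call this value $o(t,m)$. It is non-decreasing in $m$, and we can tabulate it. Let $\omega$ be the least value of $o$ over the types with $m>\gamma\min(t,n-t)$. By symmetry and monotonicity, it is attained at a type $(t',m')$ with $t'\leqslant n/2$ and $m'=\lfloor\gamma t'\rfloor+1$.

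Let $f(t)$ be the largest $m$ with $o(t,m)<\omega$, or $0$ if there is none. Then $f(t)\leqslant\gamma\min(t,n-t)$. Moreover, a block graph has a cheap set exactly when the minimum of $\mathcal O$ is below $\omega$. By Lemma 1, it remains to show that $\max f\geqslant m_0$, where $m_0=\lceil\gamma n^\varepsilon\rceil$.

Take three blocks $P$, $Q$ and $R$, with $|P|=t'$, $|Q|=n/4$, and the root in $R$. Join $P$ to $R$ by $m'$ edges and $Q$ to $R$ by $m_0$ edges. There is room for these, since $m'+m_0<n/4\leqslant|R|$. Cutting off $Q$ has ratio cut at most $8m_0/n$. So every minimizer has ratio cut at most $16\gamma n^{b+\varepsilon-1}$, which is less than $\gamma$ for large $c$.

Cutting off $P$ has ratio cut at least $m'/t'>\gamma$, so it is not a minimizer. Its objective value is $\omega$, and so the minimum is below $\omega$. Every minimizer cuts off $Q$ or $R$, and therefore cuts at least $m_0$ edges. Hence $f(t)\geqslant m_0$ for some $t$. □

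We leave open whether the exponent $1/2$ in Corollary 1 can be raised to $1$, and whether the exponent $1/6$ can be improved. Theorem 2 does not cover randomized functions, or functions that depend on the names of the points even on tie-free data.
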